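# GENERIC ELICITABILITY AND CONVERGENCE OF PROGRESSIVE DECOUPLING IN TAME PROX-REGULAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

In nonconvex optimization, the progressive decoupling algorithm is known to converge if it starts near a local minimizer at which convexity can be elicited. Both provisos are shown here to be typically unnecessary. The setting is finite-dimensional. The objective is semialgebraic (or definable), uniformly prox-regular and continuous on a compact domain, and that domain satisfies the basic constraint qualification relative to the linkage subspace.

For every linear perturbation of the objective outside a set of lower dimension, strong convexity is elicitable at every local minimizer and for every multiplier. For the same perturbations and any fixed, sufficiently large proximal parameter, the whole primal-dual sequence converges to a stationary pair from every nearly feasible start with moderate multipliers. If the objective is weakly convex, the start can be anywhere in a prescribed bounded set. If both updates are under-relaxed, the limit gives a local minimum for almost every such start.

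The linkage is not perturbed, no block has to be smooth, and multipliers need not be unique or stable. An example shows that without the linear perturbation the algorithm can fail for all large values of the proximal parameter.

**Keywords:** *progressive decoupling, progressive hedging, nonconvex splitting, elicitable convexity, variational sufficiency, prox-regularity, semialgebraic optimization, generic properties*

## 1 Introduction

The progressive decoupling algorithm of Rockafellar [14] carries the progressive hedging algorithm [16] and Spingarn's method of partial inverses [18] into nonconvex optimization. Its justification there rests on two hypotheses. Convexity must be *elicitable* at a local minimizer, and the iterations must begin close to that minimizer and its multiplier. As acknowledged in [14], it is hard to tell when either one holds.

This paper shows that, for a broad class of problems, the first hypothesis is almost always true and the algorithm finds the required neighborhood by itself. "Almost always" refers only to adding a linear function to the objective. That operation changes neither the feasible set nor any separable structure.

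Let $H$ be a Euclidean space with norm $|\cdot|$. Let $S$ be a subspace, and let $P$ and $P^\perp$ be the projections onto $S$ and $S^\perp$. For $\varphi:H\to(-\infty,\infty]$ and a *tilt* $a\in S$, the problem is to

$$\text{minimize }\ \varphi_a(x)=\varphi(x)-\langle a,x\rangle\ \text{ over } x\in S. \tag{1.1}$$

Subgradients and normal cones are the general ones of [17]. A *stationary pair* is a solution to the linkage problem

$$\bar x\in S,\qquad \bar y\in S^\perp,\qquad \bar y\in\partial\varphi_a(\bar x). \tag{1.2}$$

We call $\bar x$ a stationary point and $\bar y$ a multiplier for it. The set of stationary points is denoted by $\Sigma(a)$. There are three assumptions.

**(A1)** *The function $\varphi$ is definable in an o-minimal structure on the real field, its domain $C$ is nonempty and compact, and it is continuous relative to $C$.*

**(A2)** *There is $\rho>0$ such that*

$$\varphi(x')\ge\varphi(x)+\langle s,x'-x\rangle-\tfrac{\rho}{2}(1+|s|)\,|x'-x|^2\quad\text{for all } x' \text{ when } s\in\partial\varphi(x).$$

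**(A3)** *The set $C\cap S$ is nonempty, and $N_C(x)\cap S^\perp=\{0\}$ at each of its points.*

Definable, or tame, functions include all semialgebraic functions and those that also involve exponentials and logarithms [5]. Condition (A2) is a uniform version of prox-regularity, namely the primal-lower-nice property of Poliquin [13]. It holds if $\varphi$ is *weakly convex*, meaning that $\varphi+\frac\rho2|\cdot|^2$ is convex for some $\rho$, and it also admits smooth nonconvex constraints. Condition (A3) is the basic constraint qualification, which corresponds to those of Slater and Mangasarian–Fromovitz. Section 5 gives details.

Following [14], we say that *strong convexity is elicitable* at a stationary pair if, for some $e\ge0$, the mapping $\partial\varphi_a+eP^\perp$ is maximal strongly monotone in a neighborhood of that pair. Under (A1) and (A2), this is equivalent to the variational strong second-order sufficient condition. It implies that $\bar x$ is a local minimizer in (1.1) with quadratic growth; see [14, Theorems 8 and 9] and [15].

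The algorithm will be stated with the two relaxation factors of Evens, Latafat and Patrinos [7].

**Progressive Decoupling Algorithm.** *Fix $r>0$ and $\alpha,\beta\in(0,1]$. Given $x^\nu\in S$ and $y^\nu\in S^\perp$, calculate*

$$\widehat x^\nu\in\operatorname*{argmin}_{x\in H}\Big\{\varphi_a(x)-\langle y^\nu,x\rangle+\frac r2|x-x^\nu|^2\Big\}, \tag{1.3}$$

*and set*

$$x^{\nu+1}=x^\nu+\alpha(P\widehat x^\nu-x^\nu),\qquad y^{\nu+1}=y^\nu-\beta rP^\perp\widehat x^\nu. \tag{1.4}$$

The procedure in [14] has $\alpha=1$ and $\beta=1-e/r$. The choice $\alpha=\beta=1$ gives progressive hedging, which is also Douglas–Rachford splitting, or ADMM, for $\varphi_a+\delta_S$.

A property holds *for generic $a$* if it holds outside a definable subset of $S$ of lower dimension. Such a subset is nowhere dense and has measure zero.

**Theorem 1: generic elicitability and convergence.** *Assume* (A1)–(A3). *For generic $a\in S$ the following hold.*

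(a) *There are finitely many stationary points, and they include all local minimizers in (1.1). At every local minimizer, strong convexity is elicitable for every multiplier.*

(b) *For each $\theta\in(0,1)$ there are $\eta>0$ and $\bar r$ with the following property. Let $r\ge\bar r$ and $\alpha,\beta\in[\theta,1]$, and let*

$$\operatorname{dist}(x^0+y^0/r,\ C\cap S)\le\eta. \tag{1.5}$$

*Then the subproblems (1.3) have unique solutions, and $(x^\nu,y^\nu)$ converges to a stationary pair $(\bar x,\bar y)$, with*

$$\sum\nolimits_\nu\big(|x^\nu-\bar x|^2+|y^{\nu+1}-y^\nu|^2\big)<\infty .$$

*If $\varphi$ is weakly convex, (1.5) can be replaced by the requirement that $(x^0,y^0)$ belong to any prescribed bounded set, on which $\bar r$ then depends.*

(c) *Fix parameters as in* (b) *that also satisfy $\alpha,\beta\le1-\theta$. Then, for almost every start allowed in* (b), *the limit $\bar x$ is a local minimizer in (1.1).*

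The tilt cannot be omitted. Section 4 exhibits a weakly convex $\varphi$ satisfying (A1)–(A3) for which (1.1), with $a=0$, is the minimization of $\frac12|x|^2$ over a disk. The algorithm fails on it for every $r>3$ and all $\alpha,\beta$. The theorem also has limits: $\bar r$ depends on $a$ and is not given explicitly, and part (c) is not claimed when $\alpha=1$ or $\beta=1$.

Earlier convergence results are of two main kinds. Those in [14, 7, 22] assume some form of hidden monotonicity or second-order sufficiency, and they are local unless that property is global. The standard global results for nonconvex ADMM and Douglas–Rachford splitting [10, 12, 21, 20] use a smooth block to bound dual steps by primal steps. No such block is available in (1.1). Zhang and Luo [23] treat box constraints by a modified algorithm. The recent preprint [8] obtains KKT cluster points for fixed-parameter ADMM under structural assumptions on a nonsmooth model. For nonconvex progressive hedging, the result in [16] takes convergence of the iterates as a hypothesis.

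Generic optimality conditions go back to Spingarn and Rockafellar [19], who perturb both the objective and the constraints and thereby make the multipliers unique. For semialgebraic problems, tilts alone yield quadratic growth and an active manifold [3, 6], while the results on multipliers in [6] again perturb the constraints. Properties of $\varphi$ on $S$ alone do not imply elicitability, which involves points off $S$ (compare [2]). Moreover, tilting does not remove the degeneracy that is common in decomposition. When two blocks share an active constraint, for instance, its multiplier can be divided between them in a continuum of ways, and this persists for an open set of tilts.

Our arguments therefore leave the multipliers degenerate. Section 2 uses the symmetry inherent in a subgradient mapping to convert smooth dependence on tilts into information about points off $S$. This yields elicitability and an error bound for the primal variable alone. Section 3 shows that such a bound is enough for convergence.

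## 2 Generic structure and elicitability

From o-minimal geometry we use dimension theory, $\mathcal C^1$ cell decomposition, the monotonicity theorem, definable choice and Sard's theorem. We also use the existence of a finite $\mathcal C^1$ Whitney stratification of a definable set compatible with a given definable subset. See [5] for these facts. Of Whitney's conditions only (a) is needed: if points of one stratum converge to a point of a stratum $M$, then every limit of their tangent spaces contains the tangent space to $M$ there.

Under (A1) and (A2), the set $\operatorname{gph}\partial\varphi$ is closed and definable. All subgradients are regular, so the sets $\partial\varphi(x)$ are convex. For pairs $(x,s)$ and $(x',s')$ in the graph and $\mu\ge\rho(1+\max\{|s|,|s'|\})$, we have

$$\langle s,x'-x\rangle-\tfrac\mu2|x'-x|^2\le\varphi(x')-\varphi(x)\le\langle s',x'-x\rangle+\tfrac\mu2|x'-x|^2 .$$

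It follows that

$$\langle x'-x,s'-s\rangle\ge-\mu|x'-x|^2, \tag{2.1}$$

and that along any $\mathcal C^1$ family of pairs in the graph,

$$d\varphi(x)=\langle s,dx\rangle. \tag{2.2}$$

The assumptions persist, with a different $\rho$, when $\varphi$ is replaced by $\varphi_a$. Once a tilt has been fixed, we may therefore *normalize* it to be $0$.

**Lemma 1: multiplier bound.** *Under* (A1)–(A3) *there are $\delta,\kappa>0$ such that*

$$|P^\perp s|^2\le\kappa(1+|Ps|^2)\quad\text{when } s\in\partial\varphi(x),\ |P^\perp x|\le\delta. \tag{2.3}$$

*Every local minimizer in (1.1) is stationary, so that $\Sigma(a)\ne\emptyset$.*

**Proof.** Suppose that $s^j\in\partial\varphi(x^j)$, $x^j\to x$, $|s^j|\to\infty$ and $s^j/|s^j|\to s^\infty$. Dividing the inequality in (A2) by $|s^j|$ gives $\langle s^\infty,x'-x\rangle\le\frac\rho2|x'-x|^2$ for all $x'\in C$. Hence $s^\infty\in N_C(x)$.

Failure of (2.3) would produce such a sequence with $x\in S$ and $s^\infty\in S^\perp$, contrary to (A3). The same observation shows that horizon subgradients of $\varphi$ are normal to $C$. Thus (A3) allows the sum rule [17, 10.9] to be applied to $\varphi_a+\delta_S$. □

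For $r>0$, let $R(z)$ be the nonempty set of minimizers of $\varphi+\frac r2|\cdot-z|^2$.

**Lemma 2: proximal estimate.** *Assume* (A1) *and* (A2). *Let $s\in\partial\varphi(x)$ with $\rho(1+|s|)\le r/2$, and put $z=x+s/r$. Then $|x'-x|\le4|z'-z|$ for all $z'$ and all $x'\in R(z')$. In particular, $R(z)=\{x\}$.*

**Proof.** With $s'=r(z'-x')$, the minimality of $x'$ gives $\varphi(x)\ge\varphi(x')+\langle s',x-x'\rangle-\frac r2|x'-x|^2$. Adding the inequality in (A2), we get $\langle x'-x,s'-s\rangle\ge-\frac{3r}4|x'-x|^2$. This says that $\langle x'-x,z'-z\rangle\ge\frac14|x'-x|^2$. □

The next result concerns only points of $S$. In substance it is known from [6], but a short proof can be given here.

**Theorem 2: stationary branches.** *Assume* (A1) *and* (A2). *Around a generic $\bar a$, the set $\Sigma(a)$ consists of the values of finitely many $\mathcal C^1$ mappings with disjoint ranges. Let $\xi$ be one of these branches, and put $\bar x=\xi(\bar a)$ and $X=\nabla\xi(\bar a)$. Then:*

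(a) *$X$ is symmetric, and it is positive semidefinite if $\bar x$ is a local minimizer for the tilt $\bar a$;*

(b) *$\xi(\bar a+v)=\bar x$ for all small $v\in S$ with $Xv=0$.*

**Proof.** Consider the pairs $(a,x)\in\operatorname{gph}\Sigma$ that have a multiplier $y$ with $|a+y|\le j$. By (2.1), the mapping $(a,x)\mapsto x+a/r\in S$ is injective on this set when $r$ is large. As this is true for every $j$, we have $\dim\operatorname{gph}\Sigma\le\dim S$. Hence $\Sigma(a)$ is finite for generic $a$. Cell decomposition and definable choice now provide, around a generic $\bar a$, the required branches together with $\mathcal C^1$ multipliers. Their Jacobians can be taken to have constant rank.

By (2.2), the function $\psi(a)=\langle a,\xi(a)\rangle-\varphi(\xi(a))$ has gradient $\xi(a)$. Thus $X=\nabla^2\psi(\bar a)$ is symmetric, and

$$\varphi_{\bar a}(\xi(\bar a+v))=\langle v,\xi(\bar a+v)\rangle-\psi(\bar a+v)=\varphi_{\bar a}(\bar x)+\tfrac12\langle Xv,v\rangle+o(|v|^2).$$

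This proves (a). Near $\bar a$, the fiber $\xi^{-1}(\bar x)$ is a manifold, by the rank theorem, and its tangent space at $\bar a$ is $\ker X$. It also coincides there with the convex set $P\partial\varphi(\bar x)$. It must then be a neighborhood of $\bar a$ in $\bar a+\ker X$, which is (b). □

We extend $X$ to $H$ by letting it vanish on $S^\perp$. The next two theorems pass to points off $S$.

**Theorem 3: primal error bound.** *Assume* (A1)–(A3). *For generic $\bar a$ there is $\lambda$ such that*

$$\operatorname{dist}(x,\Sigma(Ps))\le\lambda|P^\perp x|\quad\text{whenever } s\in\partial\varphi(x) \text{ and } Ps \text{ is near } \bar a. \tag{2.4}$$

This resembles the error bound for noncritical multipliers in nonlinear programming [11], but it makes no claim about the distance to the multiplier set.

**Proof.** We begin with a general observation. Let $g(a,t)$ be definable and $\mathcal C^1$ on $V\times(0,\tau)$, where $V$ is open in $S$. Suppose that $g(a,t)$ stays bounded as $t\downarrow0$ for each $a$. Then, for generic $a\in V$, so does $\nabla_ag(a,t)$.

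Indeed, otherwise some partial derivative $\partial g/\partial a_i$ tends to $+\infty$ (after a change of sign if necessary) for all $a$ in an open set. Choose definable positive functions $\tau(a)$ and $b(a)$ such that $|g|\le b(a)$ and $\partial g/\partial a_i\ge0$ when $t<\tau(a)$. These functions are continuous on some small closed box, so they can be taken constant there. The integral of $\partial g/\partial a_i$ along an edge of the box in the $i$th direction is then at most $2b$ for all small $t$. This contradicts Fatou's lemma.

Now let $c(a,t)$ be the supremum of $\operatorname{dist}(x,\Sigma(a))/t$ over the pairs $(x,s)\in\operatorname{gph}\partial\varphi$ with $Ps=a$ and $|P^\perp x|=t$. Take it to be $0$ if there are no such pairs. It suffices to show that $\sup_{t>0}c(a,t)$ is finite for generic $a$, because a definable function is generically continuous.

Suppose instead that this supremum is infinite on an open set $V$. Since $c(a,t)\le(\operatorname{diam}C)/t$, the monotonicity theorem gives $c(a,t)\to\infty$ as $t\downarrow0$. By definable choice and cell decomposition, after shrinking $V$ we obtain a definable $\mathcal C^1$ family $(x,s)(a,t)$ in the graph, defined on some $V\times(0,\tau)$, with

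$$Ps=a,\qquad|P^\perp x|=t,\qquad \operatorname{dist}(x,\Sigma(a))/t\to\infty\ \text{ as } t\downarrow0. \tag{2.5}$$

Write $u=P^\perp x$ and $y=P^\perp s$. By Lemma 1, $y$ stays bounded as $t\downarrow0$. Hence $x(a,t)$ has a limit $\xi(a)\in\Sigma(a)$. Shrinking $V$ again, we may assume that $\xi$ is a branch as in Theorem 2.

Let $\Psi(a,t)=\varphi_a(x(a,t))$ and $\Psi_0(a)=\varphi_a(\xi(a))$. From (2.2),

$$d\Psi=\langle y,du\rangle-\langle Px,da\rangle,\qquad \nabla\Psi_0=-\xi. \tag{2.6}$$

For fixed $a$, each coordinate of $u$ is monotone in small $t$. The curve $u(a,\cdot)$ therefore has length $O(t)$ over $(0,t]$. By (2.6) and the continuity of $\varphi$ on $C$, the function $g=(\Psi-\Psi_0)/t$ stays bounded as $t\downarrow0$. So does the unit vector $w=u/t$. Another use of (2.6) gives

$$Px(a,t)-\xi(a)=t\,\big[(\nabla_aw)^*y-\nabla_ag\big].$$

By the opening observation, the bracket stays bounded for generic $a\in V$. Then $|x-\xi(a)|=O(t)$, contrary to (2.5). □

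The following theorem works with limits of tangent spaces to $\operatorname{gph}\partial\varphi$. Such limits and their symmetry have been studied by Gfrerer and Outrata [9]. The additional fact here is that, for a generic tilt, they all contain one common subspace that projects onto the space of tilts.

**Theorem 4: linear models.** *Assume* (A1) *and* (A2). *Fix a generic tilt, normalized to $0$, and a stationary pair $(\bar x,\bar y)$, with $X$ as in Theorem 2. There are constants $\mu,\lambda$ such that the following hold for every $r\ge2\mu$, where $\bar z=\bar x+\bar y/r$.*

(a) *The mapping $z\mapsto(R(z),r(z-R(z)))$ is a Lipschitz homeomorphism from a neighborhood of $\bar z$ onto a neighborhood of $(\bar x,\bar y)$ in $\operatorname{gph}\partial\varphi$.*

(b) *There is a compact set $\mathcal A$ of symmetric positive semidefinite matrices such that, for $z,z'$ near $\bar z$,*

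$$R(z')-R(z)=A_{z,z'}(z'-z),$$

*where $A_{z,z'}$ is symmetric and positive semidefinite, and $\operatorname{dist}(A_{z,z'},\mathcal A)\to0$ as $z,z'\to\bar z$.*

(c) *For $A\in\mathcal A$ and $w\in H$, the vectors $h=Aw$ and $k=r(w-Aw)$ satisfy*

$$\langle h,k\rangle\ge-\mu|h|^2,\qquad|h-Xk|\le\lambda|P^\perp h|,\qquad\langle h,k\rangle\ge\langle Xk,k\rangle-\mu\lambda^2|P^\perp h|^2. \tag{2.7}$$

*Under* (A3), *the constants $\mu$ and $\lambda$ can be chosen independently of the stationary pair.*

**Proof.** Take $\mu\ge\rho(2+|\bar y|)$. Then (a) follows from Lemma 2. Near $\bar z$, the mapping $R$ is the gradient of the convex function

$$z\mapsto\max_x\{\langle z,x\rangle-\tfrac12|x|^2-\varphi(x)/r\}.$$

Its Jacobians are therefore symmetric. By (2.1), they lie between $0$ and $\frac r{r-\mu}I$.

Before fixing the tilt, take a Whitney stratification of $\operatorname{gph}\partial\varphi$ compatible with the subset $G_0$ on which $x\in S$. By Sard's theorem, a generic tilt is a regular value of $(x,s)\mapsto Ps$ on every stratum in $G_0$. Let $M$ be the stratum through $(\bar x,\bar y)$. Near that point we have $x=\xi(Ps)$ on $M$. Hence there is a linear mapping $Y:S\to S^\perp$ such that

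$$(Xb,\ b+Yb)\ \text{ is tangent to } M \text{ at } (\bar x,\bar y) \text{ for every } b\in S. \tag{2.8}$$

Let $\mathcal A$ consist of the symmetric matrices $A$ with $0\preceq A\preceq\frac r{r-\mu}I$ for which the subspace

$$L_A=\{(Aw,r(w-Aw))\mid w\in H\}$$

contains all the vectors in (2.8). This last condition is the linear equation $A(Xb+(b+Yb)/r)=Xb$, so $\mathcal A$ is compact and convex.

For $z$ near $\bar z$ and outside a set of lower dimension, $R$ is $\mathcal C^1$ around $z$ and the corresponding point of the graph lies in a stratum of dimension $\dim H$. The tangent space there is $L_{\nabla R(z)}$. By Whitney's condition (a), every limit of these Jacobians as $z\to\bar z$ belongs to $\mathcal A$. For almost every pair $z,z'$, we obtain (b) by averaging $\nabla R$ over the segment joining them. For the remaining pairs we take limits.

The first inequality in (2.7) restates the bounds on $A$. For the others, put $u=P^\perp h$. The symmetry of $A$ implies $\langle h_1,k_2\rangle=\langle k_1,h_2\rangle$ for any two elements of $L_A$. In particular, $\langle h,b+Yb\rangle=\langle k,Xb\rangle$ for all $b\in S$. This means that

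$$h-Xk=u-Y^*u,$$

which gives the second inequality for any $\lambda\ge1+\|Y\|$.

Next take $b=Pk$, and subtract the vector in (2.8) from $(h,k)$. The result is a pair $(h',k')\in L_A$ with $h'=u-Y^*u$ and $k'\in S^\perp$. Both $\langle Xb,k'\rangle$ and $\langle h',b+Yb\rangle$ vanish. Therefore

$$\langle h,k\rangle=\langle Xk,k\rangle+\langle h',k'\rangle\ge\langle Xk,k\rangle-\mu|h'|^2,$$

and the third inequality follows.

Under (A3), the stationary pairs form a compact set, so $\mu$ can be uniform. Suppose that the least possible $\|Y\|$ tended to infinity along a sequence of stationary pairs. We may assume that they lie in one stratum, that they converge, and that their tangent spaces converge. By Whitney's condition (a) and regularity of the tilt, $(h,k)\mapsto Pk$ maps the limiting subspace onto $S$. It then has uniformly bounded right inverses on all nearby subspaces, which is a contradiction. □

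**Theorem 5: generic elicitability.** *Assume* (A1) *and* (A2). *For a generic tilt and any stationary point $\bar x$, the following are equivalent:*

(a) *$\bar x$ is a local minimizer in (1.1);*

(b) *$X$ is positive semidefinite;*

(c) *strong convexity is elicitable at $(\bar x,\bar y)$ for every multiplier $\bar y$.*

**Proof.** We already know that (c) implies (a) and that (a) implies (b). Assume (b), normalize the tilt, and fix $\bar y$. With the constants of Theorem 4, put

$$e=(\mu+1)\lambda^2,\qquad\sigma=\frac1{4(1+\|X\|)},$$

and take $r>\max\{e,2\mu\}$. For $(h,k)$ as in (2.7), we have $|h|^2\le2\|X\|\langle Xk,k\rangle+2\lambda^2|P^\perp h|^2$. Consequently,

$$\langle h,k\rangle+e|P^\perp h|^2\ge2\sigma|h|^2. \tag{2.9}$$

Introduce the positive definite matrix $M_\sigma=(1+\sigma/r)I-(e/r)P^\perp$. The validity of (2.9) for all $w$ says that $AM_{2\sigma}A\preceq A$. For symmetric $A$, this is equivalent to $0\preceq A\preceq M_{2\sigma}^{-1}$.

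Since $M_{2\sigma}^{-1}\prec M_\sigma^{-1}$, Theorem 4(b) gives $0\preceq A_{z,z'}\preceq M_\sigma^{-1}$ for $z,z'$ near $\bar z$. Reversing the equivalence, we get (2.9), with $\sigma$ in place of $2\sigma$, for the difference $(h,k)$ of any two points of $\operatorname{gph}\partial\varphi$ near $(\bar x,\bar y)$. Thus $\partial\varphi+eP^\perp$ is strongly monotone locally.

For maximality, extend this localization to a maximal strongly monotone mapping. Let $(x,s+eP^\perp x)$ belong to the graph of the extension and be close to $(\bar x,\bar y)$. Compare $(x,s)$ with the point of $\operatorname{gph}\partial\varphi$ that corresponds to $z=x+s/r$. Their difference has $k=-rh$, so monotonicity gives $0\le-(r-e)|h|^2$. Hence $h=0$, and the extension agrees with $\partial\varphi+eP^\perp$ near $(\bar x,\bar y)$. □

No constraint qualification was needed for this theorem. Together with Lemma 1 and Theorem 2, it proves Theorem 1(a).

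## 3 Convergence of the iterations

Throughout this section, (A1)–(A3) hold, the tilt is normalized to $0$, $r\ge1$, and $\alpha,\beta\in[\theta,1]$. Let

$$\Lambda=\alpha P+\beta P^\perp,\qquad\|w\|_\Lambda^2=\langle w,\Lambda^{-1}w\rangle,$$

so that $|w|^2\le\|w\|_\Lambda^2\le|w|^2/\theta$. Introduce

$$z^\nu=x^\nu+y^\nu/r,\qquad s^\nu=r(z^\nu-\widehat x^\nu),\qquad v^\nu=Ps^\nu,\qquad u^\nu=P^\perp\widehat x^\nu,\qquad p^\nu=v^\nu+ru^\nu .$$

The algorithm then takes the form

$$\widehat x^\nu\in R(z^\nu),\qquad z^{\nu+1}=z^\nu-\Lambda p^\nu/r. \tag{3.1}$$

Here $s^\nu\in\partial\varphi(\widehat x^\nu)$ and $P^\perp s^\nu=y^\nu-ru^\nu$. The *residual* $p^\nu$ satisfies $|p^\nu|=r|\widehat x^\nu-x^\nu|=|s^\nu-y^\nu|$.

The vectors $z^\nu$, $p^\nu$ and $z^{\nu+1}$ are linear functions of $(\widehat x^\nu,s^\nu)$. To treat differences, we associate with any $(h,k)\in H\times H$ the vectors

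$$w=h+k/r,\qquad q=Pk+rP^\perp h,\qquad w^+=w-\Lambda q/r. \tag{3.2}$$

The first estimate below is the familiar one behind proximal point methods, with the monotonicity term retained.

**Lemma 3: one step.** *In the notation (3.2),*

$$\|w^+\|_\Lambda^2\le\|w\|_\Lambda^2-\frac{|q|^2}{r^2}-\frac2r\langle h,k\rangle, \tag{3.3}$$

$$\langle\Lambda^{-1}w^+,w\rangle\ge\|w\|_\Lambda^2-|w|^2+\frac1r\langle h,k\rangle. \tag{3.4}$$

**Proof.** We have $w=j+q/r$, where $j=Ph+P^\perp k/r$ satisfies $\langle j,q\rangle=\langle h,k\rangle$. Therefore

$$\langle w,q/r\rangle=|q|^2/r^2+\langle h,k\rangle/r=|w|^2-|j|^2-\langle h,k\rangle/r .$$

Expand the left sides of (3.3) and (3.4), and use $\Lambda\preceq I$. □

The first stage of the convergence proof needs no genericity.

**Theorem 6: control of the residual.** *For any tilt and any $\varepsilon\in(0,1]$, there are $\eta>0$ and $\bar r$ such that every run with $r\ge\bar r$ satisfying (1.5) has*

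$$\rho(1+|s^\nu|)\le\theta^2r/256\ \text{ for all }\nu,\qquad|p^\nu|\le\varepsilon\ \text{ for all large }\nu.$$

**Proof.** *Step 1: four estimates.* Put

$$\mu_\nu=\rho(1+|y^\nu|+6|p^\nu|),\qquad \pi_\nu=\langle p^\nu,\Lambda p^\nu\rangle,\qquad q^\nu=p^{\nu+1}-p^\nu.$$

Suppose for now that $\mu_\nu\le r/2$ and $|u^\nu|\le\delta$, with $\delta$ from Lemma 1. By Lemma 2, $|\widehat x^{\nu+1}-\widehat x^\nu|\le4|p^\nu|/r$, and so $|s^{\nu+1}|\le|y^\nu|+6|p^\nu|$. Applying (2.1) and (3.3) to the difference of consecutive iterates, we get

$$\pi_{\nu+1}-\pi_\nu\le-|q^\nu|^2+32\mu_\nu|p^\nu|^2/r. \tag{3.5}$$

The minimum value in (1.3) is $\ell_\nu=\varphi(\widehat x^\nu)-\langle y^\nu,u^\nu\rangle+|p^\nu|^2/(2r)$. Using $\widehat x^\nu$ as a trial point in the next subproblem gives

$$r(\ell_{\nu+1}-\ell_\nu)\le\beta|ru^\nu|^2-\tfrac\alpha2|v^\nu|^2. \tag{3.6}$$

The positive term here will be offset by $c_\nu=\langle y^\nu,ru^\nu\rangle$, which by (1.4) satisfies

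$$c_{\nu+1}-c_\nu\le-\beta|ru^\nu|^2+|y^{\nu+1}||q^\nu|. \tag{3.7}$$

Finally, $y^{\nu+1}=(1-\beta)y^\nu+\beta P^\perp s^\nu$. Convexity of $|\cdot|^2$ and (2.3) imply, for $b=(2-\beta)/\beta\in[1,2/\theta]$, that

$$b\,(|y^{\nu+1}|^2-|y^\nu|^2)\le-|y^{\nu+1}|^2+2\kappa(1+|p^\nu|^2). \tag{3.8}$$

*Step 2: choice of constants.* Take $r\ge1/\delta$. Whenever $|p^\nu|\le1$, Lemma 1 gives

$$|y^\nu|\le B:=1+\sqrt{2\kappa},\qquad\mu_\nu\le\bar\mu:=\rho(B+7). \tag{3.9}$$

The set of stationary pairs has finitely many connected components. By (2.2), $\varphi$ is constant along definable paths in this set. Thus $\varphi$ takes finitely many values on $\Sigma(0)$, which we call stationary values.

Let $d>0$ be no larger than $\theta^2\varepsilon^2/(512\bar\mu)$ and no larger than any gap between stationary values. By (3.9), closedness of the graph and continuity of $\varphi$ on $C$, there is $\varepsilon_1\in(0,\frac12\sqrt\theta\,\varepsilon]$, independent of $r$, such that

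$$|p^\nu|\le\varepsilon_1\ \Longrightarrow\ \varphi(\widehat x^\nu)\text{ is within } d/8 \text{ of a stationary value}. \tag{3.10}$$

Call $\nu$ *quiet* if $|p^\nu|\le\varepsilon_1$. Choose $K\ge1$ with $2\kappa/K\le\theta\varepsilon_1^2/8$, and define

$$E_\nu=\ell_\nu+\frac1r\Big[2c_\nu+\frac K\theta\pi_\nu+\frac bK|y^\nu|^2\Big],\qquad D_\nu=K|p^\nu|^2+\frac1K|y^\nu|^2 .$$

Since $|c_\nu|\le D_\nu/2$, we always have

$$\tfrac12D_\nu\le r\,[E_\nu-\varphi(\widehat x^\nu)]\le\tfrac3\theta D_\nu. \tag{3.11}$$

Choose $\gamma>0$ so small that, for all large $r$,

$$D_\nu\le\gamma^2r^2\ \Longrightarrow\ |u^\nu|\le\delta\ \text{ and }\ \mu_\nu\le\theta^2r/(256K). \tag{3.12}$$

When $D_\nu\le\gamma^2r^2$, we can combine (3.5)–(3.8) with the inequality $2|y^{\nu+1}||q^\nu|\le K|q^\nu|^2+|y^{\nu+1}|^2/K$. The result is

$$r(E_{\nu+1}-E_\nu)\le\Big[-\frac\theta2+\frac{32K\mu_\nu}{\theta r}+\frac{2\kappa}K\Big]|p^\nu|^2+\frac{2\kappa}K\le-\frac\theta4|p^\nu|^2+\frac\theta8\varepsilon_1^2. \tag{3.13}$$

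Thus $E_\nu$ rises by at most $1/r$ at a quiet index. At any other index it falls by at least $\theta|p^\nu|^2/(8r)$.

*Step 3: the estimates persist.* Let $\Omega=\max_C\varphi-\min_C\varphi$. Under (1.5), we have $|y^0|\le\eta r$, and $|\widehat x^0-z^0|^2\le\eta^2+2\Omega/r\le4\eta^2$ for large $r$. Hence $|p^0|\le3\eta r$ and $D_0\le10K\eta^2r^2$. Fix $\eta$ so that $60K\eta^2/\theta\le\gamma^2/2$.

At a quiet index, (3.9) and (3.11) give

$$0\le E_\nu-\varphi(\widehat x^\nu)\le3(K+B^2)/(\theta r). \tag{3.14}$$

For large $r$, the condition $D_\nu\le\gamma^2r^2$ therefore implies $E_{\nu+1}\le\max\{E_\nu,\ \max_C\varphi+1\}$. If this condition has held through index $\nu$, then (3.11) yields

$$D_{\nu+1}\le2r(\Omega+1)+6D_0/\theta\le\gamma^2r^2,$$

again for large $r$. By induction, (3.12) and (3.13) apply at every index. This proves the first assertion.

*Step 4: finitely many excursions.* Since $E_\nu$ is bounded below, there are infinitely many quiet indices. Enlarge $\bar r$ so that $1/r<d/4$ and the right side of (3.14) is at most $d/8$. At each quiet index $i$, the number $E_i$ is then within $d/4$ of a unique stationary value $V_i$.

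Let $i<j$ be consecutive quiet indices. Then $E_j\le E_i+1/r$, which forces $V_j\le V_i$. Suppose that $|p^l|>\varepsilon$ for some $l$ between them, and take the first such $l$. By (3.5) and (3.12), $\pi_{i+1}\le2\varepsilon_1^2\le\theta\varepsilon^2/2$, whereas $\pi_l\ge\theta\varepsilon^2$. For $i<\nu<l$, the estimates (3.5), (3.9) and (3.13) give

$$E_{\nu+1}-E_\nu\le-\frac\theta{8r}|p^\nu|^2\le-\frac\theta{256\bar\mu}(\pi_{\nu+1}-\pi_\nu).$$

Summing, we obtain $E_j\le E_l\le E_{i+1}-d\le E_i+1/r-d$. Hence $V_j<V_i$. This can happen only finitely often, and the second assertion follows. □

The second stage must work near saddle points as well as minimizers. For that purpose we add to $\|\cdot\|_\Lambda^2$ a quadratic term that may be indefinite. Let $X$ be symmetric and vanish on $S^\perp$. Denote its pseudoinverse by $X^\dagger$ and the projection onto its range by $Q$, and put $\omega=1/(8+8\|X^\dagger\|)$.

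**Lemma 4: a decreasing quadratic form.** *Given $X$, $\mu$ and $\lambda$, there are $L>\|X\|/\theta$ and $r_0$ such that the form*

$$W(w)=\|w\|_\Lambda^2+L\langle X^\dagger w,w\rangle$$

*has the following property. If $r\ge r_0$ and*

$$\langle h,k\rangle\ge-\mu|h|^2,\qquad|h-Xk|\le\omega|Qk|+\lambda|P^\perp h|, \tag{3.15}$$

*then, in the notation (3.2),*

$$W(w^+)\le W(w)-\frac{|q|^2}{2r^2}-\frac{|Qk|^2}r. \tag{3.16}$$

*Moreover, for some $\gamma>0$ depending on $r$ but not on $(h,k)$,*

$$W(w^+)\le(1+\gamma)W(w)-\gamma|w|^2. \tag{3.17}$$

**Proof.** Write $t=Qk$, $u=P^\perp h$ and $d=h-Xk$. By (3.15), $|h|^2\le c(|t|^2+|u|^2)$ for a constant $c$ independent of $r$. We have

$$Qw=Xt+Qd+t/r,\qquad Qw^+=Qw-\alpha t/r. \tag{3.18}$$

Hence

$$\langle X^\dagger w^+,w^+\rangle-\langle X^\dagger w,w\rangle=-\frac{2\alpha}r\Big[|t|^2+\langle X^\dagger t,d\rangle+\frac{1-\alpha/2}r\langle X^\dagger t,t\rangle\Big].$$

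When $r\ge8\|X^\dagger\|$, the bracket is at least

$$\tfrac34|t|^2-\lambda\|X^\dagger\||t||u|\ \ge\ \tfrac12|t|^2-\lambda^2\|X^\dagger\|^2|u|^2 .$$

Together with (3.3), this gives

$$W(w^+)-W(w)\le-\frac{|q|^2}{r^2}-\frac{L\theta-2\mu c}r|t|^2+\frac{2\mu c+2L\lambda^2\|X^\dagger\|^2}r|u|^2 .$$

Choose $L>\|X\|/\theta$ with $L\theta\ge2\mu c+1$. Because $|u|\le|q|/r$, we get (3.16) for large $r$.

By (3.18), $|\langle X^\dagger w,w\rangle|$ is bounded by a multiple of $|t|^2+|u|^2$. For small $\gamma>0$, the decrease in (3.16) is therefore at least $\gamma L|\langle X^\dagger w,w\rangle|$. It follows that

$$W(w^+)\le W(w)+\gamma L\langle X^\dagger w,w\rangle=(1+\gamma)W(w)-\gamma\|w\|_\Lambda^2,$$

which implies (3.17). □

**Proof of Theorem 1(b).** Fix a tilt that is generic for Theorems 2–4, and normalize it. Take $\lambda$ large enough for Theorems 3 and 4. Take $\mu\ge\bar\mu$ large enough for Theorem 4. Require $r$ to exceed $2\mu$ and the threshold of Lemma 4 for each of the finitely many branches.

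For a branch $\xi$ and small $v\in S$, Theorem 2(b) gives $\xi(v-Qv)=\bar x$. Integrating $\nabla\xi$ from $v-Qv$ to $v$, we find

$$|\xi(v)-\bar x-Xv|\le\omega|Qv|\quad\text{when }|v|\le\varepsilon, \tag{3.19}$$

provided that $\varepsilon\in(0,1]$ is small. Decrease $\varepsilon$ so that (2.4) holds when $|Ps|\le\varepsilon$. Arrange also that the images of the $\varepsilon$-ball under different branches are more than $(2\lambda+4)\varepsilon$ apart. Now apply Theorem 6 with this $\varepsilon$.

The subproblems have unique solutions by Lemma 2. For large $\nu$, we have $|p^\nu|\le\varepsilon$, and so

$$|\widehat x^\nu-\xi(v^\nu)|\le\lambda|u^\nu| \tag{3.20}$$

for some branch $\xi$. Since $|\widehat x^{\nu+1}-\widehat x^\nu|\le4\varepsilon$, it is the same branch for all large $\nu$.

Let $\bar x=\xi(0)$, let $\bar y$ be any multiplier for $\bar x$, and put $\bar z=\bar x+\bar y/r$. By (2.1), (3.19) and (3.20), the pair $(h,k)=(\widehat x^\nu-\bar x,\ s^\nu-\bar y)$ satisfies (3.15). The associated vectors are $w=z^\nu-\bar z$, $q=p^\nu$ and $w^+=z^{\nu+1}-\bar z$.

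The sequence $z^\nu$ is bounded by (3.9), so $W(z^\nu-\bar z)$ is bounded below. Summing (3.16), and using (3.15) once more, we get

$$\sum\nolimits_\nu|p^\nu|^2<\infty,\qquad\sum\nolimits_\nu|\widehat x^\nu-\bar x|^2<\infty.$$

This gives the claimed summability. It also shows that every cluster point of $y^\nu$ is a multiplier for $\bar x$. Take $\bar y$ to be such a cluster point. By (3.3), for large $\nu$,

$$\|z^{\nu+1}-\bar z\|_\Lambda^2\le\|z^\nu-\bar z\|_\Lambda^2+\frac{2\mu}r|\widehat x^\nu-\bar x|^2 .$$

The added terms are summable, so $\|z^\nu-\bar z\|_\Lambda$ converges. Its limit must be $0$.

It remains to treat distant starts when $\varphi$ is weakly convex. In that case $C$ is convex, and $R$ is single-valued for large $r$. Let $\Pi$ be the projection onto $C$. From

$$|\Pi z-z|^2+|R(z)-\Pi z|^2\le|R(z)-z|^2\le|\Pi z-z|^2+2\Omega/r,$$

we see that $R\to\Pi$ uniformly as $r\to\infty$.

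Consider the iteration (3.1) with $\Pi$ in place of $R$. It does not depend on $r$. By (3.3), it is nonexpansive in $\|\cdot\|_\Lambda$, and each step decreases the squared distance to any point of $C\cap S$ by at least $|\Pi z-Pz|^2$. Uniformly over bounded starts, its iterates are therefore bounded, and one of the first $N$ has $|\Pi z-Pz|=O(N^{-1/2})$.

If $\Pi z=Pz$, then $P^\perp z\in N_C(Pz)$, so $z\in C\cap S$ by (A3). By compactness, $N$ can be fixed so that one of the first $N$ iterates is within $\eta/2$ of $C\cap S$. For large $r$, the true iterates stay within $\eta/2$ of these for $N$ steps. The run thus reaches a state satisfying (1.5), and the preceding argument takes over. □

The last part follows the usual pattern for avoidance of saddle points, with under-relaxation making the iteration injective as in Davis and Drusvyatskiy [4]. Our iteration need not be differentiable at its fixed points, so Lemma 4 replaces the center-stable manifold theorem.

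**Proof of Theorem 1(c).** Write (3.1) as $z^{\nu+1}=\Gamma(z^\nu)$. Let $(\bar x,\bar y)$ be a stationary pair for which $\bar x$ is not a local minimizer. By Theorem 5, $X$ has a unit eigenvector $b$ with eigenvalue $-\chi<0$. Then $W(b)\le1/\theta-L/\chi<0$.

The pairs $(h,k)$ in Theorem 4(c) satisfy (3.15), and hence (3.17). For $z,z'$ near $\bar z$ and $w=z'-z$, Theorem 4(b) shows that $\Gamma(z')-\Gamma(z)$ differs by $o(|w|)$ from the vector $w^+$ of one such pair. The term $-\gamma|w|^2$ in (3.17) absorbs the error. There is thus a closed ball $U$ around $\bar z$ on which

$$W(\Gamma(z')-\Gamma(z))\le(1+\gamma)W(z'-z).$$

Let $Z$ be the closed set of points whose orbits remain in $U$. Any $z,z'\in Z$ must have $W(z'-z)\ge0$, since otherwise $W$ would tend to $-\infty$ along the bounded differences of their orbits. Hence $Z$ meets each line parallel to $b$ at most once. By Fubini's theorem it has measure zero.

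The states $\bar z$ of nonminimizing stationary pairs form a compact set, which is covered by the interiors of finitely many such balls. Every run converging to one of these states therefore enters a fixed null set $Z^*$.

Let $O$ be the set of all states visited by runs from the allowed starts. For two states in $O$, the differences $(h,k)$ satisfy

$$\langle h,k\rangle\ge-(\theta^2r/256)|h|^2,\qquad|h|\le4|w|.$$

This follows from Theorem 6 and Lemma 2, or, for distant starts, from weak convexity with $\bar r$ large. Since $\alpha,\beta\le1-\theta$, we have $\|w\|_\Lambda^2\ge(1+\theta)|w|^2$. Then (3.4) gives $|w^+|\ge\frac12\theta^2|w|$.

Thus $\Gamma:O\to O$ is injective with a Lipschitz inverse, and preimages of null sets are null. The starts whose runs enter $Z^*$ form a countable union of null sets. □

## 4 Why the tilt and the assumptions are needed

It is known in degenerate nonlinear programming that quadratic growth can hold although no single multiplier supplies the second-order condition [1]. The following example turns that phenomenon into failure of the algorithm.

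Let $H=\mathbb C\times\mathbb C$, regarded as $\mathbb R^4$. Let $S=\mathbb C\times\{0\}$, and identify both $S$ and $S^\perp$ with $\mathbb C$. Complex conjugation is denoted by $*$. Define

$$\varphi(x,u)=|x^2+u|-\tfrac12|x|^2\quad\text{on } C=\{|x|\le1,\ |u|\le1\}, \tag{4.1}$$

with $\varphi=\infty$ elsewhere. The expression $|x^2+u|+|x|^2$ is the maximum over $|y|\le1$ of the convex functions $\operatorname{Re}[y^*(x^2+u)]+|x|^2$. Thus $\varphi$ is weakly convex with $\rho=3$, and (A1)–(A3) hold. On $C\cap S$ it equals $\frac12|x|^2$, and $\Sigma(0)=\{0\}$.

**Theorem 7: failure without a tilt.** *For (4.1), let $a=0$, $r>3$ and $\alpha,\beta\in(0,1]$. If $|y^0|\le1$ and $\operatorname{Im}[(x^0)^2(y^0)^*]\ne0$, then $x^\nu$ does not converge to $0$. Consequently $(x^\nu,y^\nu)$ does not converge.*

**Proof.** Consider one step, from $(x,y)$ with $|y|\le1$ to $(x^+,y^+)$. The subproblem is strongly convex. If the constraint on $u$ is dropped, its solution $(\widehat x,u)$ satisfies

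$$r(x-\widehat x)=2\widehat y\,\widehat x^{\,*}+(\zeta-1)\widehat x,\qquad ru=y-\widehat y,\qquad\widehat x^2+u=\tau\widehat y .$$

Here $|\widehat y|\le1$ and $\zeta,\tau\ge0$, with $\zeta=0$ unless $|\widehat x|=1$, and $\tau=0$ unless $|\widehat y|=1$. Since $|u|\le2/r<1$, the dropped constraint is satisfied. Also, $y^+=(1-\beta)y+\beta\widehat y$ remains in the unit disk. Eliminating $u$ gives

$$y=(1+r\tau)\widehat y-r\widehat x^2,$$

from which $\tau\le|\widehat x|^2$.

These relations and the quantity $J=\operatorname{Im}[x^2y^*]$ are unchanged if the $x$ variables are rotated by some angle and the $u$ and $y$ variables by twice that angle. We may therefore suppose that $\widehat y$ is real and nonnegative. With $x=x_1+ix_2$, we then have

$$\widehat x=m_1x_1+im_2x_2,\qquad x^+=l_1x_1+il_2x_2,$$

where

$$m_{1,2}=\frac r{r-1+\zeta\pm2\widehat y}\in\Big(0,\frac r{r-3}\Big],\qquad l_j=1-\alpha+\alpha m_j\ge m_j^\alpha .$$

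Put $g=2\widehat yx_1x_2$. Then $\operatorname{Im}[x\widehat x^{\,*}]=-2m_1m_2g/r$, and $\operatorname{Im}[x^+\widehat x^{\,*}]$ is $1-\alpha$ times this. Substitution yields

$$J=g\,\big[1+r\tau+4m_1m_2\langle x,\widehat x\rangle\big],$$

$$J^+=g\,\big[(1+(1-\beta)r\tau)\,l_1l_2+4(1-\alpha)(1-\beta)m_1m_2\langle x^+,\widehat x\rangle\big].$$

Both inner products are nonnegative. Hence $J$ never vanishes along the run, and

$$\frac{J^+}J\ge\frac{(m_1m_2)^\alpha}{1+r|\widehat x|^2+4m_1m_2\langle x,\widehat x\rangle}.$$

Suppose that $x^\nu\to0$. Then $\widehat x^\nu\to0$, so eventually $\zeta=0$ and $m_1m_2\ge r^2/(r-1)^2$. The lower limit of $J^+/J$ then exceeds $1$. This is incompatible with $0<|J|\le|x^\nu|^2\to0$. Finally, any limit of $(x^\nu,y^\nu)$ would have to be a stationary pair. □

Assumptions (A2) and (A3) cannot simply be deleted either. In the following examples, $H=\mathbb R^2$ and $S=\mathbb R\times\{0\}$.

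- If $\varphi(x,u)=x^2-|u|$ on $[-1,1]^2$, then only (A2) fails. No subproblem has a solution in $S$, and the iterations cannot converge for any tilt.
- If $\varphi$ is the indicator of a disk tangent to $S$, then only (A3) fails. There is no stationary pair when $a\ne0$.

Nor can a linear rate be added to Theorem 1. For $\varphi(x,u)=x^2+|u|^{3/2}$ on $[-1,1]^2$ and any tilt, one has $|u^\nu|\le\frac49|y^\nu|^2$. From a small $y^0\ne0$, the multipliers converge to $0$ with $y^{\nu+1}/y^\nu\to1$.

## 5 Consequences for hedging, splitting and decomposition

When $C$ is convex, (A3) can be replaced in Theorem 1(b)(c) by the condition

$$S\cap\operatorname{ri}C\ne\emptyset. \tag{5.1}$$

To see this, work in $H_0=S+\operatorname{span}C$. The complement of $S$ in $H_0$ is the span of $P^\perp(C)$, and (5.1) makes $P^\perp(C)$ a neighborhood of $0$ in that complement. Hence (A3) holds in $H_0$. The component of $y^0$ orthogonal to $H_0$ never changes and has no effect on the subproblems.

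**Progressive hedging.** Consider a multistage stochastic program with scenarios $j=1,\dots,q$ and probabilities $p_j>0$. Let $H$ be the space of policies with the expectation inner product, let $S$ be the nonanticipativity subspace, and let $\varphi(x)=\sum_jp_j\varphi_j(x_j)$. With $\alpha=\beta=1$, the iterations are those of [16].

**Corollary.** *Suppose that each $\varphi_j$ is definable, weakly convex, and continuous on its compact domain $C_j$. Suppose that some nonanticipative policy has $x_j\in\operatorname{ri}C_j$ for all $j$. Fix a generic tilt $a\in S$ and a bounded set of starts. Then, for all sufficiently large $r$, progressive hedging for the tilted problem converges to a stationary pair from each of those starts. If both updates are under-relaxed by fixed factors in $(0,1)$ and $r$ is sufficiently large, the limiting policy is locally optimal for almost every one of those starts.*

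**Proof.** Conditions (A1), (A2) and (5.1) hold, so Theorem 1(b)(c) applies. □

**Splitting.** To minimize $\varphi_1(w)+\dots+\varphi_q(w)$, take $\varphi(x)=\sum_j\varphi_j(x_j)$ and let $S$ be the diagonal. A tilt adds one linear function of $w$ to the sum, and (5.1) says that the relative interiors of the domains have a common point. The corollary then applies to consensus ADMM, even if every $\varphi_j$ is both nonsmooth and nonconvex.

**Nonconvex constraints.** Let $\varphi=f+\delta_C$ be definable, where $f$ is the maximum of finitely many $\mathcal C^2$ functions on $H$. Let $C$ be compact and described by $\mathcal C^2$ equations and inequalities that satisfy the Mangasarian–Fromovitz condition at every point of $C$. In decomposition, $C$ is a product and this is a condition on each block separately.

Every normal vector $n$ to $C$ is then a combination of active constraint gradients. By compactness, the multipliers in that combination have size $O(|n|)$, uniformly over $C$. Taylor's formula gives $\langle n,x'-x\rangle\le c|n||x'-x|^2$ for $n\in N_C(x)$ and $x'\in C$. Since $\partial\varphi\subset\partial f+N_C$ and $\partial f$ is bounded on $C$, condition (A2) follows.

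Condition (A3) asks that the linked problem be feasible and satisfy the Mangasarian–Fromovitz condition. Under these hypotheses, Theorem 1 gives convergence from every feasible $x^0$ with $y^0=0$, for generic linear costs and large $r$. Linear independence of the constraint gradients, strict complementarity and second-order conditions need not be assumed.

## References

[1] Anitescu, M., "Degenerate nonlinear programming with a quadratic growth condition," *SIAM J. Optimization* **10** (2000), 1116–1135.

[2] Benko, M., and Rockafellar, R. T., "Variational sufficiency and solution stability in optimization," arXiv:2602.18796 (2026).

[3] Bolte, J., Daniilidis, A., and Lewis, A. S., "Generic optimality conditions for semialgebraic convex programs," *Mathematics of Operations Research* **36** (2011), 55–70.

[4] Davis, D., and Drusvyatskiy, D., "Proximal methods avoid active strict saddles of weakly convex functions," *Foundations of Computational Mathematics* **22** (2022), 561–606.

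[5] van den Dries, L., and Miller, C., "Geometric categories and o-minimal structures," *Duke Mathematical J.* **84** (1996), 497–540.

[6] Drusvyatskiy, D., Ioffe, A. D., and Lewis, A. S., "Generic minimizing behavior in semialgebraic optimization," *SIAM J. Optimization* **26** (2016), 513–534.

[7] Evens, B., Latafat, P., and Patrinos, P., "Spingarn's method and progressive decoupling beyond elicitable monotonicity," arXiv:2504.00836 (2025).

[8] "Fixed-parameter ADMM for nonconvex nonsmooth optimization," preprint, arXiv:2612.33172 (2026).

[9] Gfrerer, H., and Outrata, J. V., "On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives," *J. Mathematical Analysis and Applications* **508** (2022), 125895.

[10] Hong, M., Luo, Z.-Q., and Razaviyayn, M., "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," *SIAM J. Optimization* **26** (2016), 337–364.

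[11] Izmailov, A. F., and Solodov, M. V., *Newton-Type Methods for Optimization and Variational Problems*, Springer, 2014.

[12] Li, G., and Pong, T. K., "Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems," *Mathematical Programming* **159** (2016), 371–401.

[13] Poliquin, R. A., "Integration of subdifferentials of nonconvex functions," *Nonlinear Analysis* **17** (1991), 385–398.

[14] Rockafellar, R. T., "Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity," *Set-Valued and Variational Analysis* **27** (2019), 863–893.

[15] Rockafellar, R. T., "Variational convexity and the local monotonicity of subgradient mappings," *Vietnam J. Mathematics* **47** (2019), 547–561.

[16] Rockafellar, R. T., and Wets, R. J-B, "Scenarios and policy aggregation in optimization under uncertainty," *Mathematics of Operations Research* **16** (1991), 119–147.

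[17] Rockafellar, R. T., and Wets, R. J-B, *Variational Analysis*, Springer, 1998.

[18] Spingarn, J. E., "Partial inverse of a monotone operator," *Applied Mathematics and Optimization* **10** (1983), 247–265.

[19] Spingarn, J. E., and Rockafellar, R. T., "The generic nature of optimality conditions in nonlinear programming," *Mathematics of Operations Research* **4** (1979), 425–430.

[20] Themelis, A., and Patrinos, P., "Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results," *SIAM J. Optimization* **30** (2020), 149–181.

[21] Wang, Y., Yin, W., and Zeng, J., "Global convergence of ADMM in nonconvex nonsmooth optimization," *J. Scientific Computing* **78** (2019), 29–63.

[22] Xie, X., Yang, L., and Li, Q., "Local convergence analysis of ADMM for nonconvex composite optimization," arXiv:2603.20751 (2026).

[23] Zhang, J., and Luo, Z.-Q., "A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization," *SIAM J. Optimization* **30** (2020), 2272–2302.
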